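# Bounded regret of exploration in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of exploration measures what a learner loses during the $T$ steps that follow a late departure from an optimal policy. Boone and Gaujal (2025) bounded it by $O(\log T)$ for `KLUCRL` with the Vanishing Multiplicative rule (VM), on non-degenerate models whose transition supports are known. We show that it is $O(1)$ for the same algorithm, which is optimal. We also show that the model dependent regret of this algorithm is $O(\log T)$, which answers a question they left open. When a single support is unknown, however, its regret of exploration can be linear. Lastly, we remove all structural hypotheses with a reduction that spaces out the exploratory steps of a given learner. Applied to `UCRL2`, it has regret of exploration at most $10D$ on every communicating model of diameter $D$, with model dependent regret $O(\log T)$ and minimax regret $O(DS\sqrt{AT\log T})$.

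## 1 Introduction

Optimistic algorithms such as `UCRL2` (Jaksch et al., 2010) and `KLUCRL` (Filippi et al., 2010) learn a Markov decision process by playing, in episodes, the best policy of a confidence region. The total regret that a learner must pay is now well understood, both in the minimax sense (Boone and Zhang, 2024; Zamir et al., 2026) and in the model dependent sense (Boone and Maillard, 2025; Boone, 2025). These results do not say how the regret is spread over time. A learner with logarithmic regret may still make its mistakes in longer and longer bursts.

Boone and Gaujal (2023) introduced the **regret of exploration** to detect such bursts. They showed that it is linear under the doubling trick, and obtained $O(\log T)$ for deterministic transitions. Boone and Gaujal (2025), hereafter [BG], extended the logarithmic bound to stochastic transitions with the rule (VM), under a non-degeneracy assumption and an interior assumption. To our knowledge, this is the best available bound for Markov decision processes. Constant bounds are known for Thompson Sampling and `MED` on two-armed bandits (Boone, 2023). That work also compares the bursts of `UCB` to a random walk with negative drift, a picture that underlies our analysis.

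**Contribution.** We improve the main theorem of [BG] in its rates and in its scope.

| Algorithm | Models | Model dependent regret | Regret of exploration |
|---|---|---|---|
| `KLUCRL` with (VM), [BG, Theorem 7] | non-degenerate, interior | $O(\log T\log\log T)$ | $O(\log T)$ |
| Same algorithm, Theorem 3 | one optimal class, interior | $O(\log T)$ | $O(1)$ |
| `Spaced(UCRL2)`, Corollary 11 | all communicating | $O(\log T)$ | at most $10D$ |

The change of algorithm in the last row is needed: without the interior assumption, (VM) can have linear regret of exploration (Theorem 9).

## 2 Preliminaries

**General notations.** We write $\mathrm{sp}(u):=\max u-\min u$. The Kullback-Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}$ is its Bernoulli version. The letter $c$ stands for a positive constant that may change from line to line. It may depend on the model and on the algorithm, but not on time.

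### 2.1 Markov decision processes and their classes

A model $M$ has $S\ge2$ states and at most $A$ actions per state. Its set of state-action pairs is $\mathcal Z$, its kernel is $p$, and its rewards are Bernoulli with means $r$. The smallest positive transition probability is $p_{\min}$. Policies are stationary and deterministic.

Models are **communicating**: every state can be reached from every other in at most $D<\infty$ expected steps, where $D$ is the diameter. The optimal gain $g^*$ and the optimal bias $h^*$ solve the Bellman equation
$$g^*+h(s)=\max_a\{r(s,a)+p(s,a)h\},$$
and every solution $h$ satisfies $\mathrm{sp}(h)\le D$ (Puterman, 1994; [BG, Appendix B.1]). A policy is **greedy** if it attains the maximum at all states for some solution. The **gap** of $z=(s,a)$ is
$$\Delta^*(z):=g^*+h^*(s)-r(z)-p(z)h^*\in[0,D+1].$$

A **class** of a policy is the set of pairs that it plays on one of its recurrent components in $M$. A class $C$ has a stationary distribution $\mu_C$ and a gain
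$$g_C:=\sum_z\mu_C(z)r(z)=g^*-\sum_z\mu_C(z)\Delta^*(z).$$
We have $g^*=\max_Cg_C$, and $C$ is **optimal** if $g_C=g^*$. The union of the optimal classes is $\mathcal Z^{**}$, and gaps vanish on it. Let $\delta$ be the smallest positive value of $g^*-g_C$, with $\delta:=1$ if there is none.

In a non-degenerate model, the pairs of zero gap are those of a single unichain policy [BG, Appendix F.2]. Such a model therefore has a unique optimal class.

### 2.2 Regret and regret of exploration

At time $t$, the learner plays $Z_t=(S_t,A_t)$. The number of plays of $z$ before time $t$ is $N_z(t)$. The $\sigma$-algebra $\mathcal F_t$ contains everything up to the choice of $A_t$ included. As usual, the observations of each pair are read from an i.i.d. sequence attached to that pair. At a stopping time, the unread terms are i.i.d. and independent of the past.

We set $\Delta(a,b):=\sum_{t=a}^b\Delta^*(Z_t)$ and $\mathrm{Reg}(T):=\mathbf E[\Delta(1,T)]$. For stopping times $a\le b$ with $\mathbf E[b-a\mid\mathcal F_a]<\infty$, telescoping $h^*$ gives
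$$\Big|\,\mathbf E[\Delta(a,b-1)\mid\mathcal F_a]-\mathbf E\Big[\sum_{t=a}^{b-1}(g^*-r(Z_t))\,\Big|\,\mathcal F_a\Big]\Big|\le D.\tag{1}$$

An episodic learner follows a policy $\pi_k$ during episode $k$, which is the interval $[t_k,t_{k+1})$.

**Definition 1** ([BG]). The time $t_k$ is an **exploration time** if, starting from $S_{t_k}$, the policy $\pi_{k-1}$ has gain $g^*$ while $\pi_k$ can reach a pair of positive gap. Writing $\tau_i$ for the $i$-th exploration time,
$$\mathrm{RegExp}(T):=\limsup_{i\to\infty}\mathbf E[\Delta(\tau_i,\tau_i+T)].$$

If there are fewer than $i$ exploration times, we set $\tau_i=\infty$ and count a regret of zero. With this convention, we need not assume that $M$ is explorative. We also use a stronger criterion, which does not refer to episodes.

**Definition 2.** The **local regret** $\mathrm{LocReg}(T)$ is the supremum of $\limsup_i\mathbf E[\Delta(\tau_i,\tau_i+T)]$ over *all* sequences of stopping times with $\tau_i\ge i$. In particular, $\mathrm{RegExp}\le\mathrm{LocReg}$.

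### 2.3 `KLUCRL` and the vanishing multiplicative condition

Prior information consists of closed sets of distributions $\mathcal P^0_z\ni p(z)$. Let $\ell_t:=\log(2et)$, and let $\hat r_z(t),\hat p_z(t)$ be the empirical estimates. The confidence regions of [BG] are
$$\begin{aligned}\mathcal R_z(t)&:=\{x\in[0,1]:N_z(t)\,\mathrm{kl}(\hat r_z(t),x)\le\ell_t\},\\ \mathcal P_z(t)&:=\{q\in\mathcal P_z^0:N_z(t)\,\mathrm{KL}(\hat p_z(t)\|q)\le S\ell_t\}.\end{aligned}$$
The constraints are void when $N_z(t)=0$. We write $r_z^+(t):=\max\mathcal R_z(t)$.

At time $t_k$, Extended Value Iteration solves
$$\tilde g_k+\tilde h_k(s)=\max_a\ \max_{q\in\mathcal P_{s,a}(t_k)}\{r^+_{s,a}(t_k)+q\tilde h_k\},\tag{2}$$
and returns a policy $\pi_k$ attaining the maximum. As in [BG], this computation is taken to be exact. If $p(z)\in\mathcal P_z(t_k)$ for all $z$, then a solution exists and $\mathrm{sp}(\tilde h_k)\le D$ [BG, Appendix B.1]. Otherwise, we allow $\pi_k$ to be arbitrary.

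Given $f:\mathbf N\to[0,1]$, the time $t_{k+1}$ is the first $t>t_k$ at which $z=(S_t,\pi_k(S_t))$ satisfies
$$N_z(t)>(1+f(t_k))\max\{1,N_z(t_k)\}.\tag{VM}$$
This rule has two immediate consequences.

- **(E1)** The state $S_{t_{k+1}}$ has been visited during episode $k$. This is the weak regenerativity of [BG].
- **(E2)** If $z$ is played at a time $t$ of episode $k$, then $N_z(t)\le2\max\{1,N_z(t_k)\}$. The episode contains at most $f(t_k)N_z(t_k)+3$ plays of $z$, so $t_{k+1}\le2t_k+3|\mathcal Z|$.

## 3 Bounded regret of exploration with the vanishing multiplicative condition

> **Theorem 3 (Main result).** Run `KLUCRL` with (VM) on a model that has a unique optimal class.
>
> 1. *Model dependent:* For every $f$, we have $\mathrm{Reg}(T)=O(\log T)$.
> 2. *Regret of exploration:* Suppose that Assumption I holds and that $f(t)=O(1/\log t)$. There are a constant $c$ and random variables $X_i\ge0$ with $\mathbf P(X_i>x)\le ce^{-x/c}$ such that, almost surely, all but finitely many exploration times satisfy
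> $$\forall t\ge\tau_i,\qquad\Delta(\tau_i,t)\le X_i+c\log(t/\tau_i).\tag{3}$$
> Consequently, $\sup_T\mathrm{RegExp}(T)<\infty$.

**Assumption I** (Interior assumption of [BG]). For all $z$, we have $0<r(z)<1$, and every $q\in\mathcal P^0_z$ is supported in $\mathrm{supp}\,p(z)$.

**Comment 1.** Both rates are optimal. Consistent learners have regret $\Omega(\log T)$ as soon as a confusing model exists [BG, Appendix G.3]. By (E1), an exploration episode follows a shortest path to a pair of positive gap with probability at least $p_{\min}^S$. So, if there are almost surely infinitely many exploration times, $\mathrm{RegExp}(T)$ is bounded away from zero for $T\ge S$.

**Comment 2.** Assertion 1 answers the question at the end of [BG, Appendix E], and does not need Assumption I. Equation (3) controls windows that grow with time: for instance, the regret over $[\tau_i,2\tau_i]$ is at most $X_i+c\log2$. Minimax guarantees are unaffected, since the algorithm is unchanged.

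**Comment 3.** The setting of [BG] also allows prior constraints on mean rewards. We leave them out in this section. Their strict shrinking argument likewise uses that $r_z^+$ saturates its divergence constraint. The results of Section 4.2 use no prior, hence apply to every ambient set.

**Outline of the proof.** We keep the plan of [BG]: find the visit rates, show that the regions of rarely visited pairs shrink, and convert this into regret. Their bound picks up a factor $\log T$ in each of the last two steps. We replace both steps by statements that hold at all horizons simultaneously (Lemmas 4 and 8). Throughout this section, $\mathcal Z^{**}$ is the unique optimal class. Omitted proofs are in Appendix A.

### 3.1 Charging sub-optimal play to marked pairs

Let $\tau$ be a stopping time at which an episode starts. A **marking** assigns to every episode with $t_k\ge\tau$ an $\mathcal F_{t_k}$-measurable set $B_k\subseteq\mathcal Z$ that meets every class of $\pi_k$ other than $\mathcal Z^{**}$. A **hit** is a time $t$ of episode $k$ with $Z_t\in B_k$. Let $H(t)$ be the number of hits in $[\tau,t]$, and let $U(t)$ be the number of plays outside $\mathcal Z^{**}$ in $[\tau,t]$.

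**Lemma 4 (Charging).** Let $K_0:=7Sp_{\min}^{-3S}$. For every marking, there is a random variable $Y\ge0$ with $\mathbf P(Y>x)\le e^{-x}$ such that
$$\forall t\ge\tau,\qquad U(t)\le K_0\,(H(t)+Y+1).$$

This plays the role of the coherence lemma of [BG]. It involves neither a horizon nor a good event.

### 3.2 Visit rates and model dependent regret

Define the width $w_z(t):=5D\sqrt{S\ell_t/N_z(t)}\in(0,\infty]$.

**Lemma 5.** There is a random time $L_0$ with $\mathbf P(L_0>T)\le c/T$ such that the following holds for $t\ge L_0$.

(a) For all $z$, we have $p(z)\in\mathcal P_z(t)$ and $r_z^+(t)\ge r(z)-\delta/2$. Moreover, for all $q\in\mathcal P_z(t)$,
$$|r_z^+(t)-r(z)|+D\|q-p(z)\|_1\le w_z(t).$$

(b) If $t=t_k$, then $\tilde g_k\ge\sum_z\mu_C(z)r^+_z(t)$ for every class $C$, and $\tilde g_k\le g_C+\max_{z\in C}w_z(t)$ for every class $C$ of $\pi_k$.

**Proof of Theorem 3, assertion 1.** Take $\tau=1$. In each class $C\ne\mathcal Z^{**}$ of $\pi_k$, mark a pair $z$ minimizing $N_z(t_k)$. If $t_k\ge L_0$, Lemma 5 gives
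$$g^*-\delta/2\le\tilde g_k\le g^*-\delta+w_z(t_k).$$
Hence $N_z(t_k)\le K_1\ell_{t_k}$, where $K_1:=100D^2S/\delta^2$. By (E2), such episodes produce at most $2K_1\ell_T+1$ hits per pair up to time $T$. The other episodes are over by time $2L_0+3|\mathcal Z|$. Lemma 4 yields
$$U(T)\le K_0\big(\min\{T,2L_0+3|\mathcal Z|\}+3|\mathcal Z|K_1\ell_T+Y+1\big).\tag{4}$$
The tail bound on $L_0$ gives $\mathbf E[\min\{T,L_0\}]=O(\log T)$. Conclude with $\Delta(1,T)\le(D+1)U(T)$. ∎

**Lemma 6 (Visit rates).** There are constants $K,K'\ge1$ such that, almost surely and for all large $t$,
$$N_z(t)\le K\ell_t\quad(z\notin\mathcal Z^{**}),\qquad w_z(t)\le\eta_t:=K'\sqrt{\ell_t/t}\quad(z\in\mathcal Z^{**}).$$

**Proof.** The first bound follows from (4). By the strong law for bounded martingale differences, every limit point $\nu$ of $(N_z(t)/t)_z$ satisfies $\sum_a\nu(s,a)=\sum_z\nu(z)p(s|z)$ for all $s$. It is supported in $\mathcal Z^{**}$, so it equals $\mu_{\mathcal Z^{**}}$, which is positive on $\mathcal Z^{**}$. ∎

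### 3.3 The shrinking effect at all time scales

The next lemma says that a typical batch of new samples adds evidence, at a linear rate, against all distant hypotheses at once.

**Lemma 7.** Let $\hat q$ be the empirical law of $N$ points of a finite set, with all entries at least $\rho>0$. Let $\nu$ be the empirical law of $m$ further points, and $\hat q'$ that of all $N+m$ points. Let $\kappa_0\in(0,1]$ and suppose that $\|\nu-\hat q\|_1\le\rho\kappa_0/4$. Then every law $q$ on this set with $\mathrm{KL}(\hat q\|q)\ge\kappa_0$ satisfies
$$(N+m)\,\mathrm{KL}(\hat q'\|q)\ge N\,\mathrm{KL}(\hat q\|q)+m\kappa_0/2.$$

Meanwhile, between $\tau_i$ and $t$, the threshold $\ell$ only grows by $\log(t/\tau_i)$. A comparable number of samples is therefore enough to rule out a sub-optimal class.

**Lemma 8 (Local budget).** Under the hypotheses of assertion 2, there are a constant $c$ and random variables $W_i\ge0$ with $\mathbf P(W_i>x)\le ce^{-x/c}$ such that the following holds. Almost surely, for all but finitely many $i$, and for every episode with $t_k\ge\tau_i$:

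(a) each pair outside $\mathcal Z^{**}$ is played at most $c$ times during the episode;

(b) each class $C\ne\mathcal Z^{**}$ of $\pi_k$ contains a pair $z\notin\mathcal Z^{**}$ with
$$N_z(t_k)-N_z(\tau_i)\le W_i+c+c\log(t_k/\tau_i).$$

### 3.4 Establishing regret of exploration guarantees via charging

**Proof of Theorem 3, assertion 2.** Take $\tau=\tau_i$. A class $C\neq\mathcal Z^{**}$ cannot be contained in the irreducible set $\mathcal Z^{**}$. In each such class of $\pi_k$, mark a pair of $C\setminus\mathcal Z^{**}$ minimizing $N_z(t_k)-N_z(\tau_i)$. Let $Y_i$ be given by Lemma 4.

Let $\Omega_i$ be the event that $\tau_i=\infty$ or that the conclusions of Lemma 8 hold at index $i$. On $\Omega_i$, a hit on $z$ at a time $u\le t$ requires
$$N_z(u)-N_z(\tau_i)\le W_i+2c+c\log(t/\tau_i).$$
Every hit on $z$ increases $N_z$, so $H(t)\le|\mathcal Z|\,(W_i+2c+1+c\log(t/\tau_i))$. Since $\Delta(\tau_i,t)\le(D+1)U(t)$, Lemma 4 gives (3), with $X_i$ a constant multiple of $W_i+Y_i+1$.

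Finally, $\tau_i\ge i$, so for fixed $T$,
$$\mathbf E[\Delta(\tau_i,\tau_i+T)]\le\mathbf E[X_i]+c\log(1+T/i)+(T+1)(D+1)\,\mathbf P(\Omega_i^c).$$
The first term is bounded independently of $i$ and $T$. The other two vanish as $i\to\infty$. ∎

## 4 Beyond interior and non-degenerate models

### 4.1 An unknown support leads to linear regret of exploration

It is conjectured in [BG, Appendix D.1] that the interior assumption cannot be dropped without reworking the planning step. We confirm that no tuning of (VM) allows dropping it. The proof is in Appendix B.

**Theorem 9.** There are a non-degenerate model with six states and mean rewards in $(0,1)$, and convex sets $\mathcal P^0_z$, with the following property. For every $f:\mathbf N\to[0,1]$, `KLUCRL` with (VM) has infinitely many exploration times almost surely, and $\mathrm{RegExp}(T)\ge0.24\,(T-4)$.

### 4.2 Spacing out exploration

To handle all communicating models, we pause the learner after each step that looks exploratory. During the pause, we exploit for a while, then walk back to the state where the learner stopped.

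Let $\Lambda=(\Lambda_n)_{n\ge4}$ be a family of learners, where $\Lambda_n$ may be tuned for the horizon $n$. Set $n_0:=0$ and $n_m:=2^{2^m}$ for $m\ge1$. **Epoch** $m$ is the time interval $(n_{m-1},n_m]$. Squaring the horizon is a standard way to preserve logarithmic regret under restarts (Besson and Kaufmann, 2018).

> **Algorithm `Spaced`$(\Lambda)$.** Initially, $j=0$ and $\hat{\mathcal Z}=\emptyset$.
>
> 1. At the first time of epoch $m$ that is not in a break, launch a fresh **main copy** of $\Lambda_{n_m}$. A copy only observes the steps that it plays.
> 2. After a step $t$ of a main copy, increment $j$ and take **break** $j$ if both conditions hold: (i) $(j+1)^4\le t$; (ii) $Z_t\notin\hat{\mathcal Z}$, or this was the first step of the copy.
> 3. If a break ends within the epoch of the paused copy, resume that copy provided that the current state is the one where it was paused. If it is not, launch a fresh **spare copy** of $\Lambda_{n_m}$, which plays without breaks until the end of the epoch.
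>
> **Break $j$, started at state $s$.**
>
> - *Estimate.* Let $\hat M$ be the empirical model of all observations so far, and let $\epsilon_j:=j^{-1/20}$. In $\hat M$, compute a greedy policy $\hat\pi$, and a policy $\hat\pi^s$ minimizing the expected time to $s$ from every state. Reset $\hat{\mathcal Z}$ to the set of pairs $z$ such that adding $\epsilon_j$ to $\hat r_z$ raises the optimal gain of $\hat M$ by at least $\epsilon_j^2$. If $\hat M$ is undefined or not communicating, make arbitrary choices.
> - *Rest.* Follow $\hat\pi$ for $j$ steps. Each of these steps that is among the first $S$ is **perturbed**, independently with probability $j^{-1/(2S)}$, by playing a uniformly random action instead.
> - *Return.* Follow $\hat\pi^s$ until $s$ is reached, for at most $j$ steps.

Let $R_n(T)$ be the expected regret of $\Lambda_n$ on $M$ after $T$ steps, from the worst initial state.

> **Theorem 10.** On every communicating model and for all $T\ge2$, `Spaced`$(\Lambda)$ satisfies:
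>
> 1. *Minimax:* $\mathrm{Reg}(T)\le4\max_{n\le T^2}R_n(\min\{T,n\})+3\sqrt T+2DT^{1/4}$.
>
> If moreover $R_n(n)=O(\log n)$ on this model, then:
>
> 2. *Model dependent:* $\mathrm{Reg}(T)=O(\log T)$;
> 3. *Local regret:* $\mathrm{LocReg}(T)\le10D$.

The proof is in Appendix C. We apply the theorem to `UCRL2` with confidence parameter $1/(3n)$ as $\Lambda_n$, using two results of Jaksch et al. (2010).

- By their Theorem 2, with probability at least $1-1/(3n)$, the reward collected in $T>1$ steps falls short of $Tg^*$ by at most $34DS\sqrt{AT\log(3nT)}$.
- By their Theorem 4, the expected shortfall after $n$ steps is $O(\log n)$ on every communicating model.

By (1), the expected shortfall is within $D$ of the expected regret. The resulting learner is episodic if each perturbed step counts as an episode, and it has sub-linearly many episodes.

**Corollary 11.** `Spaced(UCRL2)` needs no prior information and has minimax regret $O(DS\sqrt{AT\log T})$. On every communicating model, it satisfies $\mathrm{Reg}(T)=O(\log T)$ and $\mathrm{RegExp}(T)\le\mathrm{LocReg}(T)\le10D$ for all $T$.

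The last bound does not involve $S$, $A$ or the gaps. For the local regret, it is optimal up to the numerical constant.

**Proposition 12.** For every $D\ge1$, there is a two-state model of diameter $D$ on which $\mathrm{LocReg}(T)\ge D/4$, for all $T$ and every learner that has regret $o(T)$ on all communicating models.

**Proof.** State 1 has a self-loop of mean reward $1/2$, and an action $\mathsf{go}$ of mean reward $1/4$ leading to state 2. State 2 has a single action, of mean reward $1/4$, that returns to state 1 with probability $1/D$. Then $\Delta^*(\mathsf{go})=(D+1)/4$.

Suppose that, with positive probability, only the self-loop is played after some fixed time $t_0$. Change the two rewards $1/4$ to $3/4$. On that event the likelihood ratio is at least $3^{-t_0}$, so the event keeps a positive probability, and the regret is linear in the new model. Hence $\mathsf{go}$ is almost surely played infinitely often. Take $\tau_i$ to be its $i$-th play. ∎

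**Comment 4.** As in [BG], the local guarantees are asymptotic in the starting time. The example of Theorem 9 uses prior knowledge of some kernels. We do not know whether (VM) can also fail when there is no prior at all.

## Appendix A. Guarantees of (VM)

### A.1 The charging lemma: Proof of Lemma 4

The *targets* of episode $k$ are the pairs of $B_k$, together with those of $\mathcal Z^{**}$ if $\mathcal Z^{**}$ is a class of $\pi_k$. Let $d_k(s)$ be the length of a shortest path of $\pi_k$ in $M$ from $s$ to a state where $\pi_k$ plays a target. Every class of $\pi_k$ contains a target, so $d_k\le S-1$.

A time $t\ge\tau$ of episode $k$ is *idle* if $d_k(S_t)>0$. An idle time is *good* if $d_k(S_{t+1})<d_k(S_t)$, which has probability at least $p_{\min}$ given $\mathcal F_t$. Every play outside $\mathcal Z^{**}$ is idle or is a hit. Group the successive idle times into blocks of $3S$.

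**(STEP 1)** *If all the times of a complete block are good, there is a hit between its first and last times.*

Suppose that this interval has no hit. On its intersection with an episode $k$, the distance $d_k(S_t)$ decreases strictly as long as it is positive. If it vanishes, then $\mathcal Z^{**}$ is a class of $\pi_k$, and the process stays there until the episode ends. So each episode contributes at most $S-1$ idle times to the block.

Let $k_0$ and $k_1$ be the first and last episodes meeting the interval, and let $k_0<k<k_1$. The states of episode $k$ are distinct until $d_k$ vanishes, so by (E1) the episode plays a target. It therefore has $\mathcal Z^{**}$ as a class, and ends at a state of $\mathcal Z^{**}$. If moreover $k>k_0+1$, it also starts at such a state, and has no idle time.

Only episodes $k_0$, $k_0+1$ and $k_1$ contribute, for a total of less than $3S$ idle times. This is a contradiction.

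**(STEP 2)** *Counting blocks.*

Let $\xi_b$ indicate that every idle time of block $b$ is good, including when that block is incomplete or empty. Given $\xi_1,\dots,\xi_{b-1}$, we have $\xi_b=1$ with probability at least $\theta:=p_{\min}^{3S}$. Since $1-\theta(1-e^{-1})\le e^{-\theta/2}$, the process $\exp\sum_{b\le n}(\theta/2-\xi_b)$ is a supermartingale. By Ville's inequality,
$$Y:=\sup_{n\ge0}\sum_{b\le n}(\theta/2-\xi_b)$$
satisfies $\mathbf P(Y>x)\le e^{-x}$.

If $n$ blocks are complete at time $t$, STEP 1 gives $n\theta/2\le H(t)+Y$. Hence
$$U(t)\le3S(n+1)+H(t)\le K_0(H(t)+Y+1).\qquad∎$$

### A.2 Confidence regions: Proof of Lemma 5

**(STEP 1)** *Widths.*

By Jonsson et al. (2020, Proposition 1), the empirical laws $\hat q_n$ of i.i.d. samples from a law $q$ on $d\ge2$ points satisfy
$$\mathbf P\Big(\exists n\ge1:\ n\,\mathrm{KL}(\hat q_n\|q)>\log T+(d-1)\log\big(e(1+\tfrac n{d-1})\big)\Big)\le\frac1T.$$
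For $t\ge T$ and $n\le t-1$, this threshold is at most $d\ell_t$. So, with probability at least $1-2|\mathcal Z|/T$, all $t\ge T$ and all $z$ satisfy $p(z)\in\mathcal P_z(t)$ and $N_z(t)\,\mathrm{kl}(\hat r_z(t),r(z))\le2\ell_t$. Pinsker's inequality then gives, for $q\in\mathcal P_z(t)$,
$$|r_z^+(t)-r(z)|\le2\sqrt{\ell_t/N_z(t)},\qquad\|q-p(z)\|_1\le2\sqrt{2S\ell_t/N_z(t)}.$$
The bound by $w_z(t)$ follows.

**(STEP 2)** *Approximate optimism.*

This is the usual argument for `KL-UCB` (Lattimore and Szepesvári, 2020, Chapter 10). Let $r:=r(z)$ and $x:=r-\delta/2$. There is nothing to prove if $x\le0$ or $r=1$.

Otherwise, suppose that $r_z^+(t)<x$ for some $t\ge T$. Then $n:=N_z(t)\ge1$, and the mean $y$ of the first $n$ rewards of $z$ satisfies $y<x$ and $n\,\mathrm{kl}(y,x)>\ell_T$. The map $y\mapsto\mathrm{kl}(y,r)-\mathrm{kl}(y,x)$ is decreasing, so
$$n\,\mathrm{kl}(y,r)>\ell_T+n\,\mathrm{kl}(x,r).$$
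By Chernoff's bound, this happens for some $n$ with probability at most $\sum_{n\ge1}e^{-\ell_T-n\,\mathrm{kl}(x,r)}\le c/T$. Let $L_0$ be the first time from which (a) always holds.

**(STEP 3)** *Gains.*

By (2) and (a), every $z=(s,a)$ satisfies $\tilde g_k+\tilde h_k(s)\ge r_z^+(t_k)+p(z)\tilde h_k$. Averaging against $\mu_C$ cancels $\tilde h_k$ and gives the lower bound. For the pairs of $\pi_k$, since $\mathrm{sp}(\tilde h_k)\le D$, we also have
$$\tilde g_k+\tilde h_k(s)\le r(z)+p(z)\tilde h_k+w_z(t_k).$$
Averaging gives the upper bound. ∎

### A.3 Accumulation of evidence: Proof of Lemma 7

If $q$ has a zero entry, both sides are infinite. Otherwise, set $\lambda_x:=\log(\hat q_x/q_x)$ and $\kappa:=\hat q\cdot\lambda=\mathrm{KL}(\hat q\|q)$. We have $\lambda_x\ge\log\rho\ge-1/\rho$, and
$$\hat q_x\lambda_x=\kappa+\sum_{y\ne x}\hat q_y\log(q_y/\hat q_y)\le\kappa+1.$$
Whatever the value of $\kappa$, we thus have
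$$\|\lambda\|_\infty\le(\kappa+1)/\rho.\tag{5}$$
For $\kappa\ge\kappa_0$, it follows that $\nu\cdot\lambda\ge\kappa-\kappa_0(\kappa+1)/4\ge\kappa_0/2$. Finally,
$$(N+m)\,\mathrm{KL}(\hat q'\|q)=(N+m)\,\mathrm{KL}(\hat q'\|\hat q)+N\kappa+m\,\nu\cdot\lambda\ge N\kappa+m\kappa_0/2.\qquad∎$$

### A.4 The local budget: Proof of Lemma 8

**Notations.** Choose $F$ such that $f(t)\le F/\ell_t$ for all $t$. Choose $\rho>0$ such that $2\rho\le\min\{p_{\min},r(z),1-r(z)\}$ for all $z$. With $K$ from Lemma 6, set
$$\kappa_0:=\frac1{2K},\qquad\epsilon:=\frac{\rho\kappa_0}{12},\qquad b:=FK+3,\qquad\gamma_t:=\frac{\rho\,e^{-1/\rho-\ell_t/4}}{2K\ell_t}.$$
The sequence $\eta_t$ is decreasing, and $\eta_t=o(\gamma_t)$. A batch of samples of a pair is *typical* if its empirical laws of rewards and of next states are both within $\epsilon$ of the true ones in $\ell_1$-norm.

There is an almost surely finite time $L_1\ge\max\{L_0,3|\mathcal Z|\}$ such that, for all $t\ge L_1$:

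- the bounds of Lemma 6 hold;
- $\ell_t\ge2$, $\eta_t\le\rho$ and $\gamma_t\rho^S/S>4\eta_t$;
- every pair that is played at some time $\ge L_1$ has $N_z(t)\ge4/\rho$, and its first $N_z(t)$ samples are typical.

For the last point, take $L_1$ beyond the last play of each pair that is played finitely often, and apply the law of large numbers to the other pairs.

Write $\tau:=\tau_i$, and let $\sigma$ be the start of the preceding episode. Since $\sigma\ge i-1$, we have $\sigma\ge L_1$ for all but finitely many $i$, which we now assume. By (E2), assertion (a) holds with the constant $b$, and $\tau\le3\sigma$.

Let $W_i$ be the least positive integer such that, for all $z$ and all $m\ge W_i$, the first $m$ samples of $z$ that are unread at time $\tau$ are typical. Hoeffding's inequality, summed over $m$, gives $\mathbf P(W_i>x)\le ce^{-x/c}$.

Fix $u=t_k\ge\tau$ and a class $C\neq\mathcal Z^{**}$ of $\pi_k$. Let $C^-:=C\setminus\mathcal Z^{**}$, which is non-empty. Suppose that
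$$\forall z\in C^-,\qquad N_z(u)-N_z(\tau)\ge W_i+\frac{2b}\epsilon+\frac{2S}{\kappa_0}(\ell_u-\ell_\sigma+1).\tag{6}$$
We derive a contradiction. This proves (b), because $\ell_u-\ell_\sigma\le\log(3u/\tau)$.

**(STEP 1)** *For $z\in C^-$, we have $\mathcal P_z(u)\subseteq\mathcal P_z(\sigma)$ and $N_z(\sigma)\,\mathrm{kl}(\hat r_z(\sigma),r_z^+(u))\le\ell_\sigma-1$.*

We treat both cases together. For rewards, let $\alpha=1$ and work on $\{0,1\}$. For kernels, let $\alpha=S$ and work on $\mathrm{supp}\,p(z)$, as Assumption I allows. The empirical law $\hat q$ at time $\sigma$ has entries at least $2\rho-\epsilon\ge\rho$.

Let $\nu$ be the empirical law of the $m$ samples of $z$ drawn during $[\sigma,u)$. At most $b$ of them precede $\tau$, and the others form a typical batch by (6). Therefore
$$\|\nu-\hat q\|_1\le2b/m+2\epsilon\le3\epsilon=\rho\kappa_0/4.$$

Let $q$ satisfy $N_z(\sigma)\,\mathrm{KL}(\hat q\|q)>\alpha(\ell_\sigma-1)$. Then $\mathrm{KL}(\hat q\|q)\ge(\ell_\sigma-1)/(K\ell_\sigma)\ge\kappa_0$. By Lemma 7 and (6),
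$$N_z(u)\,\mathrm{KL}(\hat q'\|q)>\alpha(\ell_\sigma-1)+S(\ell_u-\ell_\sigma+1)\ge\alpha\ell_u.$$
So $q$ is outside the confidence region at time $u$.

**(STEP 2)** *For $z\in C^-$, we have $r_z^+(u)\le r_z^+(\sigma)-\gamma_\sigma$.*

Write $N:=N_z(\sigma)$, $\hat r:=\hat r_z(\sigma)$ and $y:=r_z^+(u)$. Define $y'\ge y$ by $1-y'=(1-y)e^{-1/N}$. Then $\mathrm{kl}(\hat r,y')\le\mathrm{kl}(\hat r,y)+1/N$, so $y'\in\mathcal R_z(\sigma)$ by STEP 1.

Since $\mathrm{kl}(\hat r,y)\le\ell_\sigma/N\le\rho\ell_\sigma/4$, inequality (5) gives $1-y\ge\rho e^{-1/\rho-\ell_\sigma/4}$. Hence $y'-y\ge(1-y)/(2N)\ge\gamma_\sigma$.

**(STEP 3)** *Let $\tilde p$ be the kernel attaining the maximum in (2) for $\pi_k$. It has an invariant law $\tilde\mu$ on $C$, and $\tilde\mu(C^-)\ge\rho^S/S$.*

This is the exit argument of [BG, Appendix D.4]. By Assumption I, $C$ is closed under $\tilde p$, so $\tilde\mu$ exists. From any pair of $C$, a shortest path of $\pi_k$ in $M$ to $C^-$ has fewer than $S$ transitions, all made from pairs of $\mathcal Z^{**}$. Each of them has probability at least $2\rho-\eta_u\ge\rho$ under $\tilde p$.

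The chain therefore visits $C^-$ at one of its first $S$ time instants with probability at least $\rho^S$. Stationarity and a union bound give $S\tilde\mu(C^-)\ge\rho^S$.

**(STEP 4)** *The contradiction.*

Let $(g^\circ,h^\circ)$ be the solution of (2) computed at time $\sigma$. The policy of that episode has gain $g^*$ from $S_\tau$, so $\mathcal Z^{**}$ is one of its classes. Lemmas 5 and 6 give
$$g^\circ\le g^*+\eta_\sigma,\qquad\tilde g_k\ge g^*-\eta_\sigma.$$

For $z=(s,a)\in C$, set $v(z):=r_z^+(u)+\tilde p(z)h^\circ-h^\circ(s)$. If $z\in C^-$, then STEPS 1 and 2, with (2) at time $\sigma$, give $v(z)\le g^\circ-\gamma_\sigma$. If $z\in\mathcal Z^{**}$, then Lemma 5(a) at times $u$ and $\sigma$ gives
$$v(z)\le r_z^+(\sigma)+p(z)h^\circ-h^\circ(s)+2\eta_\sigma\le g^\circ+2\eta_\sigma.$$

By invariance of $\tilde\mu$, we have $\tilde g_k=\sum_z\tilde\mu(z)r_z^+(u)=\sum_z\tilde\mu(z)v(z)$. It follows that
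$$g^*-\eta_\sigma\le\tilde g_k\le g^*+3\eta_\sigma-\gamma_\sigma\rho^S/S,$$
which contradicts the choice of $L_1$. ∎

## Appendix B. A model with one unknown support: Proof of Theorem 9

We adapt the five-cycle of [BG, Appendix G.1] by adding a loop. The states are $0,\dots,4$ and $x$, and all transitions are deterministic.

- The cycle $0\to1\to2\to3\to4\to0$ has mean reward $0.1$ on $0\to1$, and $0.9$ on its other edges.
- The remaining pairs are $\mathsf{go}:1\to x$, $\mathsf{back}:x\to0$ and $\mathsf{loop}:x\to x$. Each has mean reward $0.5$.

The set $\mathcal P^0_{\mathsf{loop}}$ consists of all laws on $\{x,1\}$. The other kernels are known.

The five-cycle is the unique optimal class, with $g^*=0.74$ and $\Delta^*(\mathsf{loop})=0.24$. Only one policy is gain optimal from all states, and it is unichain, so the model is non-degenerate. Lemmas 5 and 6 apply, since they do not use Assumption I. All statements below hold almost surely as $k\to\infty$.

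At time $t_k$, write $y:=\ell_{t_k}/N_{\mathsf{loop}}(t_k)$. The largest plausible probability that $\mathsf{loop}$ leads to state 1 is $q^+:=1-e^{-6y}$.

**(STEP 1)** *If $\pi_k$ uses $\mathsf{go}$, then it uses $\mathsf{loop}$, and $r^+_{\mathsf{loop}}+0.26\,q^+\ge0.74-o(1)$. If $\pi_k$ uses $\mathsf{back}$, then $r^+_{\mathsf{loop}}+0.38\,q^+\le0.74+o(1)$.*

Normalize $\tilde h_k(1)=0$. We have $\tilde g_k\ge0.74-o(1)$ and $\tilde h_k(0)=0.1-\tilde g_k+o(1)$. By (2),
$$\begin{aligned}\pi_k\text{ uses }\mathsf{go}&\ \Longrightarrow\ \tilde h_k(x)=\tilde g_k-r^+_{\mathsf{go}}\ge-0.26-o(1),\\ \pi_k\text{ uses }\mathsf{back}&\ \Longrightarrow\ \tilde h_k(x)=r^+_{\mathsf{back}}-\tilde g_k+\tilde h_k(0)\le-0.38+o(1).\end{aligned}$$
For large $k$, the two cases exclude each other.

In the first case, $\pi_k$ uses $\mathsf{loop}$, so $\tilde g_k=r^+_{\mathsf{loop}}-q\,\tilde h_k(x)$ for some $q\in[0,q^+]$. In the second case, the five-cycle is a class of $\pi_k$, so $0.74+o(1)\ge\tilde g_k\ge r^+_{\mathsf{loop}}-q^+\tilde h_k(x)$. Both claims follow.

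**(STEP 2)** *There are constants $0<y_2<y_1$ such that, for large $k$, using $\mathsf{go}$ implies $y>y_1$ and using $\mathsf{back}$ implies $y<y_2$.*

The five-cycle is a class of $\pi_k$ for infinitely many $k$, and then $r^+_{\mathsf{loop}}\le\tilde g_k\le0.74+o(1)$. If $N_{\mathsf{loop}}$ were bounded, $r^+_{\mathsf{loop}}$ would tend to 1. So $N_{\mathsf{loop}}\to\infty$ and $\hat r_{\mathsf{loop}}\to1/2$.

For $a>0$, the function
$$\phi_a(y):=\max\{v:\mathrm{kl}(\tfrac12,v)\le y\}+a(1-e^{-6y})$$
increases continuously from $1/2$ to $1+a$. Pick $y_2<y_1$ close enough to the solution of $\phi_{0.32}(y)=0.74$ that $\phi_{0.26}(y_1)<0.74<\phi_{0.38}(y_2)$. The quantity $r^+_{\mathsf{loop}}$ is non-decreasing in $y$ and continuous in $\hat r_{\mathsf{loop}}$, so the claim follows from STEP 1.

**(STEP 3)** *Conclusion.*

Both $\mathsf{loop}$ and the edge $1\to2$ are played infinitely often, hence so is $\mathsf{go}$. Between a late play of $1\to2$ and the next play of $\mathsf{go}$, the policy switches to $\mathsf{go}$ while the process is on the cycle. This is an exploration time, so there are infinitely many of them.

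Let $\tau$ be a late exploration time. The only policy with gain $g^*$ from $x$ never enters $x$, so $S_\tau\ne x$ by (E1). The new policy can reach a pair of positive gap, so it uses $\mathsf{go}$, and $N_{\mathsf{loop}}(\tau)<\ell_\tau/y_1$. By (E1), it reaches $x$ within five steps.

Leaving $x$ requires an episode that uses $\mathsf{back}$, hence $N_{\mathsf{loop}}>\ell_\tau/y_2$. The learner therefore plays $\mathsf{loop}$ at least $(1/y_2-1/y_1)\ell_\tau$ times in a row. For fixed $T$ and large $i$, this gives $\Delta(\tau_i,\tau_i+T)\ge0.24(T-4)$. Conclude by Fatou's lemma. ∎

## Appendix C. Guarantees of `Spaced`: Proof of Theorem 10

A copy is only resumed at the state where it was paused. Its steps therefore form an initial segment of an ordinary run of $\Lambda_{n_m}$ on $M$. Gaps are non-negative, so a copy of epoch $m$ contributes at most $R_{n_m}(\min\{T,n_m\})$ to $\mathrm{Reg}(T)$.

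Let $J(T)$ be the number of breaks triggered by steps $t\le T$. There are infinitely many main copies. At the first step $t$ of each, either a break is triggered or $(j+1)^4>t$. Hence $J(T)\to\infty$.

**(STEP 1)** *Assertion 1.*

Let $T$ belong to epoch $m$, so that $n_m\le T^2$. Epochs $m-1$ and $m$ contain at most four copies. The earlier epochs last at most $\sqrt T$ steps in total, and cost at most $\sqrt T+D$ by (1). There are at most $T^{1/4}$ breaks, each of length at most $2T^{1/4}$. By (1), they cost at most $2\sqrt T+DT^{1/4}$. Summing proves the assertion.

From now on, we assume that $R_n(n)=O(\log n)$. We use the following observation twice.

> $(*)$ Adding at most $\delta$ to the rewards of pairs outside $\mathcal Z^{**}$ does not change $g^*$.

Indeed, a class containing such a pair had gain at most $g^*-\delta$.

Call a break **sound** if $\hat{\mathcal Z}=\mathcal Z^{**}$, if $\hat\pi$ is greedy in $M$, and if $\hat\pi^s$ reaches $s$ in $M$ within $D$ expected steps from every state. Soundness is determined when the break starts.

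**(STEP 2)** *Break $j$ is unsound with probability at most $c\exp(-j^{1/10}/c)$.*

From any state, any pair can be played within $S$ steps along a path of positive probability. So every break $i\ge S$ plays a given pair with conditional probability at least $(p_{\min}/A)^Si^{-1/2}$. By Chernoff's bound, every pair has at least $\sqrt j/c$ samples when break $j$ starts, except with probability $ce^{-\sqrt j/c}$.

Apply Hoeffding's inequality and sum over all sample sizes above $\sqrt j/c$. Except with probability $c\exp(-j^{1/10}/c)$, all entries of $\hat M$ are then within $j^{-1/5}$ of those of $M$. We check that this implies soundness for large $j$.

The two models then have the same supports, hence the same classes. Gains of classes and finite expected hitting times solve non-singular linear systems, so they are Lipschitz near $M$ among models with these supports.

- *Return policy.* There are finitely many policies, and one that is not time-optimal in $M$ is not time-optimal in nearby models. So $\hat\pi^s$ is time-optimal in $M$.
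- *Rest policy.* Suppose that a policy is greedy along a sequence of such models converging to $M$. Their diameters are bounded, so the normalized solutions of their Bellman equations have a limit point. Passing to the limit shows that the policy is greedy in $M$. As there are finitely many policies, $\hat\pi$ is greedy in $M$ for large $j$.
- *Optimal pairs.* In $M$, adding $\epsilon_j$ to $r(z)$ raises the optimal gain by at least $\mu_C(z)\epsilon_j\ge2\epsilon_j^2$ if $z$ lies in an optimal class $C$. Otherwise it has no effect, by $(*)$. The increase in $\hat M$ differs from that in $M$ by $O(j^{-1/5})=o(\epsilon_j^2)$. So $\hat{\mathcal Z}=\mathcal Z^{**}$.

A **run** is either the return phase of a sound break, or a maximal interval of unperturbed rest steps of a sound break.

**(STEP 3)** *If a stopping time $a$ lies in a run, and $b$ is the first time after that run, then $\mathbf E[\Delta(a,b-1)\mid\mathcal F_a]\le2D$.*

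By (1), it is enough to bound the conditional expectation of $\sum_{t=a}^{b-1}(g^*-r(Z_t))$ by $D$. For a return, this follows from $\mathbf E[b-a\mid\mathcal F_a]\le D$. For a rest, we have $g^*-r(Z_t)=p(Z_t)h-h(S_t)$ for a solution $h$ of the Bellman equation. The sum telescopes in expectation, and $\mathrm{sp}(h)\le D$.

**(STEP 4)** *We have $\mathbf E[J(T)]=O(\log T)$, and assertion 2 holds.*

If $T$ is in epoch $m$, then $\sum_{m'\le m}\log n_{m'}\le2\log n_m\le4\log T$. So all the copies together have regret $O(\log T)$.

Plays outside $\mathcal Z^{**}$ are controlled by the regret, as observed by Boone and Maillard (2025). To see it, use $(*)$ to obtain a vector $h'$ such that, for all $z=(s,a)$,
$$r(z)+\delta\,\mathbf 1(z\notin\mathcal Z^{**})+p(z)h'\le g^*+h'(s).$$
Sum along $n$ steps of $\Lambda_n$ and use (1). The expected number of plays outside $\mathcal Z^{**}$ is at most $(R_n(n)+D+\mathrm{sp}(h'))/\delta$. Over all copies, this gives $O(\log T)$.

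Apart from the first one, every break is triggered by the first step of a main copy, or by a step of a copy outside $\mathcal Z^{**}$, or comes next after an unsound break. With STEP 2, we obtain $\mathbf E[J(T)]=O(\log T)$.

A sound break consists of at most $S$ perturbed steps and $S+2$ runs, so its conditional expected cost is at most a constant. Any break $j$ costs at most $2j(D+1)$. The expected cost of all breaks is therefore at most
$$c\,\mathbf E[J(T)]+\sum_{j\ge1}2j(D+1)\,c\,e^{-j^{1/10}/c}=O(\log T).$$

**(STEP 5)** *Assertion 3.*

We apply the Borel-Cantelli lemma three times.

- By STEP 4 and Markov's inequality, $\mathbf P(J(2^n)>n^3)=O(n^{-2})$. So $J(t)=O(\log^3t)$ almost surely, and condition (i) of the algorithm eventually always holds.
- By STEP 2, only finitely many breaks are unsound.
- The return of a sound break $j$ fails with probability at most $2^{-\lfloor j/\lceil2D\rceil\rfloor}$. So there are finitely many spare copies.

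Fix $T$. After an almost surely finite time, all breaks are sound, all rests last more than $T$ steps, and every step of a copy outside $\mathcal Z^{**}$ is immediately followed by a rest.

Let $\tau_i\ge i$ be stopping times. The probability that the window $(\tau_i,\tau_i+T]$ contains a perturbed step is at most $T\,\mathbf E[\max\{1,J(i-1)\}^{-1/(2S)}]$, which tends to zero.

With probability tending to one, this window thus meets at most three runs: the end of a rest, a return, and the beginning of the next rest. All its other steps are played by copies, and at most one of them is outside $\mathcal Z^{**}$. On this event, counting the step $\tau_i$ itself,
$$\Delta(\tau_i,\tau_i+T)\le2(D+1)+V_i,$$
where $V_i\ge0$ is the regret of the first three runs from time $\tau_i+1$ on. A run in progress is counted from that time.

The variable $V_i$ is defined whether or not the event holds, and $\mathbf E[V_i]\le6D$ by STEP 3. Outside the event, the regret of the window is at most $(T+1)(D+1)$. Hence
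$$\limsup_{i\to\infty}\mathbf E[\Delta(\tau_i,\tau_i+T)]\le8D+2\le10D.\qquad∎$$
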